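# The High Dimension, Low Sample Size Geometric Representation Can Be Made Exact

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A few independent observations from a high-dimensional population lie near the vertices of a regular simplex. For Gaussian data with covariance matrix $\Sigma$, Ahn et al. (2007) showed that this requires only that $d\epsilon=\mathrm{tr}^2(\Sigma)/\mathrm{tr}(\Sigma^2)$ be large. We ask whether the error can be removed altogether: can the observations be moved slightly, so that every squared distance equals $2\,\mathrm{tr}(\Sigma)$ while each observation keeps exactly its Gaussian law? We prove that they can, and that for every $\Sigma$ the largest possible number of vertices is of order $(d\epsilon)^{1/2}$. When no eigenvalue dominates $\mathrm{tr}(\Sigma^2)$, we characterize the sharp constant. If the lengths of the observations must also be asymptotically preserved, the transition occurs when the number of edges reaches $d\epsilon$.

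*Some key words:* Coupling; Geometric representation; High dimension, low sample size; Regular simplex; Sphericity.

## 1. INTRODUCTION

Hall et al. (2005) found that, as the dimension grows, a sample of fixed size approaches a regular simplex whose size is not random. Ahn et al. (2007) replaced their mixing assumption by a condition on the population eigenvalues, and also considered dependent observations. Jung & Marron (2009) and Yata & Aoshima (2012) refined the conditions needed for non-Gaussian data. These results are usually summarized by saying that the data are a fixed simplex in a random position.

In this paper we ask whether that summary can be literally true. Is a Gaussian law exactly the law of each vertex of a rigid regular simplex, of the size given by the limit theory, subjected to a random motion? Such vertices can be neither independent nor jointly Gaussian. The limit theorems do not settle the question even for two vertices. Projecting a sample onto a regular simplex changes the marginal laws, and an exact construction must accommodate every atypical observation, including those near the origin.

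Geometric couplings with exact marginals are familiar in Monte Carlo integration. Spherical Gaussian vectors can be given orthogonal or equiangular directions (Yu et al., 2016; Rowland et al., 2018; Reid et al., 2023). These constructions rely on rotation invariance, and the distances remain random. Complete mixability is an analogous problem in which the sum, rather than the distances, is to be constant (Rüschendorf & Uckelmann, 2002; Wang & Wang, 2011). We know of no earlier result on the present question, even for a spherical population.

Section 2 states the results and proves the upper bounds. In §3 we construct the simplex for a population that is spherical within blocks, and §4 reduces a general covariance matrix to that case.

## 2. EXACT GEOMETRIC REPRESENTATION

Let $\Sigma\ne0$ be a $d\times d$ covariance matrix with largest eigenvalue $\lambda_1$, and write
$$\tau=\mathrm{tr}(\Sigma),\qquad \sigma^2=2\,\mathrm{tr}(\Sigma^2),\qquad D=d\epsilon=\tau^2/\mathrm{tr}(\Sigma^2).$$
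Here $\tau$ and $\sigma^2$ are the mean and variance of $\|x\|^2$ for $x\sim\mathcal N_d(0,\Sigma)$, and $\epsilon$ is the usual measure of sphericity. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

Call $y_1,\dots,y_n$ an *exact sample* if each $y_i\sim\mathcal N_d(0,\Sigma)$ and, almost surely,
$$\|y_i-y_j\|^2=2\tau\qquad(i\ne j).$$
A subsample of an exact sample is exact. Let $N(\Sigma)$ be the largest size of an exact sample.

The first theorem shows that the condition $D\to\infty$ of Ahn et al. (2007) is necessary and sufficient for exact samples of every fixed size to exist eventually.

**THEOREM 1.** *There are absolute constants $c,C>0$ such that, for every $d$ and $\Sigma$,*
$$cD^{1/2}\le N(\Sigma)\le(30D)^{1/2}.$$
*If $n\le cD^{1/2}$, an exact sample can be coupled with independent $\mathcal N_d(0,\Sigma)$ vectors $x_1,\dots,x_n$ so that $E\|x_i-y_i\|^2\le C\tau D^{-1/2}$ for every $i$.*

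For sharp constants we consider sequences of covariance matrices with
$$\lambda_1^2/\mathrm{tr}(\Sigma^2)\to0.\tag{1}$$
This implies that $D\to\infty$ and that $(\|x\|^2-\tau)/\sigma$ is asymptotically standard normal. For a law $\nu$ on the line, put
$$\Psi(\nu)=\Big(\int t^2\,d\nu\Big)^{1/2}-\int t\,d\nu .$$
Let $\alpha$ be the infimum of $\max_j\Psi(\nu_j)$ over all representations of $\mathcal N(0,1)$ as a finite mixture $\sum_jp_j\nu_j$, and let $\kappa=2^{1/2}/\alpha$.

**THEOREM 2.** *Under (1), $N(\Sigma)/D^{1/2}\to\kappa$. The constant satisfies $2^{1/2}<\kappa\le\pi^{1/2}$.*

The largest exact samples have correlated lengths. If the lengths are to behave as in an independent sample, the threshold is explicit.

**THEOREM 3.** *(a) If $\beta$ is the average correlation between the squared lengths of distinct members of an exact sample, then*
$$(1-\beta)\,n(n-1)/2\le D.$$

*(b) Assume (1). If $\limsup n(n-1)/(2D)<1$, an exact sample can be coupled with an independent sample so that*
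$$\max_iE\|x_i-y_i\|^2=O(\tau D^{-1/2}),\qquad \max_iE(\|x_i\|^2-\|y_i\|^2)^2=o(\sigma^2).\tag{2}$$
*If $\liminf n(n-1)/(2D)>1$, this is impossible.*

*Proof of the upper bounds and of the bounds on $\kappa$.* For an exact sample with $n\ge2$, put $\xi_i=\|y_i\|^2-\tau$. The Gram matrix is $\tau I+(\xi1^T+1\xi^T)/2$, and its smallest eigenvalue is $\tau-(n^{1/2}\|\xi\|-\sum\xi_i)/2$. Hence
$$n^{1/2}\|\xi\|-\sum_i\xi_i\le2\tau.\tag{3}$$
Taking expectations gives $nE|\xi_1|\le2\tau$. Since $E\xi_1^4\le15\sigma^4$, Hölder's inequality gives $E|\xi_1|\ge15^{-1/2}\sigma$, so $n^2\le30D$.

Rearranging and squaring (3) gives
$$\sum_{i<j}(\xi_i-\xi_j)^2\le4\tau^2+4\tau\sum_i\xi_i.$$
Its expectation is Theorem 3(a). Since (2) forces $\beta\to0$, the last assertion of Theorem 3 follows.

Now assume (1), and suppose that $(2D)^{1/2}/N(\Sigma)\to a<\infty$ along a subsequence. Take $n=N(\Sigma)$ and let $\hat\nu$ be the empirical law of the $\xi_i/\sigma$. By (3), $\Psi(\hat\nu)\le(2D)^{1/2}/n$. The mean measure of $\hat\nu$ tends to $\mathcal N(0,1)$ and has fourth moment at most 15. Thus $\hat\nu$ is tight in the quadratic Wasserstein space, on which $\Psi$ is continuous. Any limit $\nu$ in distribution has mean measure $\mathcal N(0,1)$ and satisfies $\Psi(\nu)\le a$ almost surely.

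Condition on the cell of a fine square grid that contains the first two moments of $\nu$. This represents $\mathcal N(0,1)$ as a countable mixture in which $\Psi$ exceeds $a$ by arbitrarily little. Merging all but finitely many components into a retained one changes its moments by arbitrarily little. Therefore $\alpha\le a$, and $\limsup N(\Sigma)/D^{1/2}\le\kappa$.

Averaging $\Psi(\nu_j)\ge\int(|t|-t)\,d\nu_j$ gives $\alpha\ge(2/\pi)^{1/2}$. To see that $\alpha<1$, condition $\mathcal N(0,1)$ on $[3,4]$ and on its complement. The first component has $\Psi\le1/24$. The second has $\Psi\le\frac12\int(t-1)^2d\nu<1$, because $(t-1)^2$ has mean 2 under $\mathcal N(0,1)$ and is at least 4 on $[3,4]$. $\square$

## 3. A BLOCK-SPHERICAL POPULATION MODEL

### 3.1. *The problem setting*

Let the sample space be an orthogonal sum of blocks. Let $\gamma$ be the centred Gaussian law with covariance $\theta_bI$ on block $b$, which has dimension $k_b$, where $\theta_b>0$. Put
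$$T_b=k_b\theta_b,\qquad m=\sum T_b,\qquad v=\sum k_b\theta_b^2,\qquad\theta=\max\theta_b.$$
The *radii* $\rho_b(x)$ of a point are the lengths of its block components, and $r(x)=\|x\|^2$. A measure is *invariant* if orthogonal transformations within blocks preserve it. Such a measure is determined by the distribution of the radii. A *unit simplex* is an $n$-tuple of points with all squared distances equal to 2.

**PROPOSITION 1.** *Fix $\eta,p\in(0,1]$ and $\omega>0$, and put $\delta=10^{-4}\eta$ and $K=32\lceil1+\log(1/p)\rceil$. There are positive constants $k,\zeta,n_0,C$, depending only on $\eta,p,\omega$, with the following property. Suppose that $n\ge n_0$ and*

*(A) $1-\delta/n\le m\le1$, $v\le4/n^2$, $\theta\le\zeta/n$ and every $k_b\ge k$;*

*(B) some set $\mathcal R$ of blocks, each of dimension at least $Kn$, has $\omega\le\sum_{b\in\mathcal R}T_b\le\eta/16$;*

*(C) $\gamma=\sum_jp_j\gamma_j$, where $p_j\ge p$, the $\gamma_j$ are invariant probability measures, and the law of $r-m$ under each $\gamma_j$ has $n\Psi\le2-\eta$.*

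*Then there is a random unit simplex whose vertices $y_i$ all have law $\gamma$. If the mixture in (C) has one component, it can be coupled with an independent sample from $\gamma$ so that $E\|x_i-y_i\|^2\le C/n$ and $\mathrm{pr}(\|x_i\|\ne\|y_i\|)\le2n^{-3}$.*

We first deform typical samples into unit simplices without changing any radius. The small mass left over is then placed using a reserve set aside in advance. This plan is borrowed from the absorbing method of combinatorics (Rödl et al., 2006).

Throughout, $k\ge400$ is sufficiently large, $\zeta\le\delta$ is sufficiently small, and $n_0$ is chosen last. All estimates are uniform over models satisfying (A)–(C). We use the following known facts.

(F1) If $x\sim\mathcal N(0,A)$, then $|\|x\|^2-\mathrm{tr}A|\le2\{t\,\mathrm{tr}(A^2)\}^{1/2}+2t\|A\|$ with probability at least $1-2e^{-t}$ (Laurent & Massart, 2000).

(F2) A 1-Lipschitz function of such an $x$ exceeds its mean by $t$ with probability at most $\exp\{-t^2/(2\|A\|)\}$. For $l\ge n$, the least singular value of a standard Gaussian $l\times n$ matrix is below $l^{1/2}-n^{1/2}-t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001).

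(F3) A log-concave density on the line with standard deviation $s$ is at least $1/(8s)$ at its mean, and puts mass at least $1/e$ above its mean (Lovász & Vempala, 2007).

(F4) For independent variables with log-concave densities, the conditional probability of a coordinatewise increasing event is nondecreasing in their sum (Efron, 1965). An increasing and a decreasing function of independent variables have nonpositive covariance (Harris, 1960).

### 3.2. *Typical samples*

**LEMMA 1.** *There are a set $\mathcal G$ of data matrices $X=[x_1,\dots,x_n]$ and a map $X\mapsto Y$ on $\mathcal G$ such that $Y$ is a unit simplex and $y_i$ has the same radii as $x_i$. The set is invariant, and the map equivariant, under block orthogonal transformations and column permutations. If the $x_i$ are independent with law $\gamma_j$, then $\mathrm{pr}(X\notin\mathcal G)\le n^{-7}$ and $E(\|Y-X\|_F^2;\mathcal G)\le C$.*

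*Proof.* Call an event likely if its complement has probability $O(n^{-8})$. The set $\mathcal G$ is the intersection of the likely events below. The letter $C_1$ denotes constants depending only on $\eta$ and $p$.

*The target.* Put $\xi_i=r(x_i)-1$ and $G=I+(\xi1^T+1\xi^T)/2$. We shall arrange that $Y^TY=G$, which makes $Y$ a unit simplex.

Since $\gamma_j\le\gamma/p$, (F1) shows that the variables $n\{r(x_i)-m\}$ have bounded moments of every order. Their first two empirical moments are therefore likely to be within any fixed tolerance of their expectations. Replacing $m$ by 1 changes $n\Psi$ by at most $2\delta$. By (C) and the eigenvalue formula preceding (3), it is likely that
$$(\eta/4)I\le G\le C_1I.\tag{4}$$

Let $X_1$ contain the rows of $X$ belonging to $\mathcal R$, and $X_0$ the others. Let $m_1$ and $m_0$ be the corresponding sums of the $T_b$, so that $m_0\ge1-\eta/8$. The law of $X$ is at most $p^{-n}\gamma^{\otimes n}$. Apply (F1), with $t=n\{4+\log(1/p)\}$, on a $1/4$-net of the unit sphere of $\mathbb R^n$ having at most $9^n$ points. It follows that it is likely that
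$$\|X_l^TX_l-m_lI\|\le C_1(n^{-1/2}+\zeta)\qquad(l=0,1).\tag{5}$$

*An approximate solution.* On (4), define $M=\{I+(G-I)/m_0\}^{1/2}$, and otherwise put $M=I$. Then $M$ depends only on the radii, $M-I$ has rank at most two, and $(M-I)^2\le2(G-I)^2$. Let $\pi_i$ be the squared length of column $i$ of $M-I$. We have $\sum\pi_i\le C_1$ and $\pi_i\le\|\xi\|^2+n\xi_i^2$, so every $L^q$ norm of $\pi_i$ is $O(1/n)$.

Obtain $Y_0$ from $X_0M$ by rescaling each block of each column to its length in $X_0$. The vectors being rescaled are almost surely nonzero. Write block $b$ of $x_i$ as $\rho_{bi}u_{bi}$ with $\|u_{bi}\|=1$. Let $X_b$ be the rows of $X$ in block $b$, and let $z_{bi}$ be column $i$ of $X_b(M-I)$. The rescaling moves this block by
$$\big|\,\|\rho_{bi}u_{bi}+z_{bi}\|-\rho_{bi}\big|\le2|u_{bi}^Tz_{bi}|+\|z_{bi}\|^2/\rho_{bi}.$$
Let $P$ project onto the range of $M-I$, and put
$$Q_b=\|X_bP\|_F^2,\qquad F_b=\sum_i\pi_i(u_{bi}u_{bi}^T-I/k_b).$$
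Then $\|z_{bi}\|^2\le\pi_iQ_b$ and $(u_{bi}^Tz_{bi})^2\le\pi_i\|PX_b^Tu_{bi}\|^2$. Consequently, with sums over $b\notin\mathcal R$,
$$\|Y_0-X_0M\|_F^2\le\frac8k\sum_i\pi_i\sum_bQ_b+\sum_b\Big(8Q_b\|F_b\|_F+2Q_b^2\sum_i\frac{\pi_i^2}{\rho_{bi}^2}\Big).\tag{6}$$
On (5), $\sum_bQ_b\le2\|X_0\|^2\le4$, so the first term is at most $C_1/k$.

Given the radii, the $u_{bi}$ are independent and uniform. Symmetrization and the Khintchine–Kahane inequality bound the conditional $L^q$ norms of $\|F_b\|_F$ and $Q_b$ by constant multiples of $(\sum\pi_i^2)^{1/2}$ and $\max_i\rho_{bi}^2$. Their unconditional norms are thus $O(n^{-1/2})$ and $O(T_b\log n)$. Also, $T_b/\rho_{bi}^2$ is bounded in $L^{100}$, since $k_b\ge400$.

By the inequalities of Hölder and Minkowski, the last sum in (6) has $L^{20}$ norm $O(n^{-1/2}\log n)$. Markov's inequality shows that it is likely that
$$\|Y_0-X_0M\|_F^2\le C_1/k.\tag{7}$$

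*The correction.* The residual $H=G-Y_0^TY_0-X_1^TX_1$ has zero diagonal. Since $G=m_0M^2+(1-m_0)I$, inequalities (4), (5) and (7) give
$$\|H\|\le C_1(n^{-1/2}+\zeta+k^{-1/2})\le\omega/16,$$
by the choice of $k$, $\zeta$ and $n_0$.

For $b\in\mathcal R$ put $\Gamma_b=X_b^TX_b$. By (F2), the inequality $\Gamma_b\ge T_bI/4$ fails with probability at most $p^{-n}e^{-Kn/32}\le e^{-n}$. By Markov's inequality, the blocks satisfying it are likely to have total trace $m'\ge\omega/2$. In these blocks set
$$Y_b=X_b\Gamma_b^{-1/2}\{\Gamma_b+(T_b/m')H\}^{1/2},$$
and leave the other blocks of $\mathcal R$ unchanged. The matrix in braces is positive definite and has the same diagonal as $\Gamma_b$. Hence all radii are preserved, and $Y^TY=G$.

*The displacement.* On $\mathcal G$ we have $\|Y_0-X_0\|_F\le C_1$, and so $\|H\|_F\le\|G-X^TX\|_F+C_1$. The inequality $\|A^{1/2}-B^{1/2}\|_F\le\|A-B\|_F\|B^{-1/2}\|$ gives
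$$\sum_{b\in\mathcal R}\|Y_b-X_b\|_F^2\le8\|H\|_F^2/\omega.$$
The matrix $G-X^TX$ has zero diagonal, and its other entries $(\xi_i+\xi_l)/2-x_i^Tx_l$ have second moments $O(n^{-2})$. The last assertion follows. $\square$

### 3.3. *Exceptional observations*

Put $h_b=k_b/(4n)$, define the excess $\mathrm{ex}(x)=\sum_b(\rho_b^2-h_b)_+$, and let
$$S=\Big\{x:\sum_b\min(\rho_b^2,h_b)\ge1-1/n\Big\}=\{r-\mathrm{ex}\ge1-1/n\}.$$
This set is increasing in the radii. A point of $S$ forms a unit simplex with rotated copies of itself, whereas any other point will be given $n-1$ partners from $S$. The filling step in the next proof resembles the spectral tetris construction of Casazza et al. (2011).

**LEMMA 2.** *(a) If $x\in S$, some unit simplex has all its vertices with the radii of $x$.*

*(b) Let $\rho_b,a_b,g_b\ge0$ satisfy $a_b^2\le h_b$, $\sum a_b^2=1-1/(n-1)$ and*
$$\Big|\sum_b(\rho_b^2+a_b^2+g_b^2)-2\Big|\le2\sum_b\rho_bg_b.\tag{8}$$
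*Then some unit simplex has one vertex with radii $\rho_b$ and $n-1$ vertices with radii $(a_b^2+g_b^2)^{1/2}$.*

*Proof.* Let $n'\in\{n-1,n\}$, and suppose that $a_b^2\le h_b$ and $\sum a_b^2=1-1/n'$. Lay intervals of lengths $a_b^2$ end to end, and cut their union into $n'-1$ cells of length $1/n'$. If interval $b$ meets cell $l$ in length $t>0$, allocate two coordinates of block $b$ to this pair. In those coordinates give the vector $z_i$ the entries
$$t^{1/2}\{\cos(2\pi li/n'),\ \sin(2\pi li/n')\}\qquad(i=1,\dots,n').$$
Then $z_i$ has radii $a_b$, and $z_i^Tz_j=-1/n'$ for $i\neq j$, so all squared distances equal 2. Block $b$ uses at most $2(nh_b+2)\le k_b-2$ coordinates, which leaves a plane free.

For (a), take $n'=n$ and $a_b^2$ proportional to $\min(\rho_b^2,h_b)$. A common translation in the free planes restores the radii of $x$.

For (b), take $n'=n-1$. Choose $x$ and $g$ in the free planes, with radii $\rho_b$ and $g_b$, making the same angle in every plane. By (8), the angle can be chosen so that $2x^Tg=\sum(\rho_b^2+a_b^2+g_b^2)-2$. Then $x,g+z_1,\dots,g+z_{n-1}$ is a unit simplex. $\square$

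**LEMMA 3.** *If $\ell\le\gamma$ is an invariant measure of mass at most $n^{-6}$, there is a finite measure on unit simplices all of whose marginals equal $\ell+n^{-4}\gamma|_S$.*

*Proof.* We first collect some estimates, and then choose the partners.

*Densities.* Under $\gamma$ the $\rho_b^2$ are independent, with log-concave densities satisfying
$$f_b(u)\le e^{t/(2\theta_b)}f_b(u+t)\qquad(t\ge0).\tag{9}$$
Let $f$ be the density of $r$, and $f_A$ its density under $\gamma|_A$. By (F3), $f(m)\ge n/24$. If $A$ is increasing in the radii, (9) applied to a block with $\theta_b=\theta$ gives $f_A(u+t)\ge e^{-t/(2\theta)}f_A(u)$. Consequently
$$f_A(u)\le\frac{\gamma(A)}{2\theta},\qquad f(u)\le\frac{2\gamma(r\le u+\theta)}{\theta},\qquad f(m+t)\ge\frac n{24}e^{-t/(2\theta)}.\tag{10}$$

Put $t_n=n^{-1/2}/10$. We claim that
$$\sup_{0<u<1-t_n}f(u)/f(2-u)=o(n^{-6}).\tag{11}$$
For $t\ge0$, the function $s\mapsto s^{-1}\log(1+2ts)$ is convex, so Jensen's inequality gives $Ee^{-tr}\le(1+2tv/m)^{-m^2/(2v)}$. Chernoff's bound then yields
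$$\gamma(r\le m-y)\le\exp\{-y^2/(4v)-y^3/(6v)\}.$$
In the other direction, $\log Ee^{tr}\ge tm+t^2v$ for $t\ge0$. Tilt the law of $r$ exponentially so that its mean is $2-u$. The tilted law is again a sum of scaled $\chi^2_{k_b}$ variables, so it is log-concave with variance at most $8/k\le1$. By (F3),
$$f(2-u)\ge\tfrac18\exp\{-(2-u-m)^2/(4v)\}.$$
Take $y=m-u-\theta\ge0.09n^{-1/2}$. Then $2-u-m\le y+3\delta/n$, whence
$$(2-u-m)^2-y^2\le7\delta y/n\le y^3/3.$$
Since $v\le\theta$, (10) bounds the ratio in (11) by $16v^{-1}\exp\{-y^3/(12v)\}$. As $v^{-1}\ge n^2/4$, this proves (11).

*Large blocks.* Define
$$c_b=(\rho_b-h_b^{1/2})_+,\qquad L=\sum_bh_b^{1/2}c_b,\qquad W=\exp\Big(\sum_b\frac{c_b^2}{2\theta_b}\Big).$$
We claim that
$$\int We^{L/(4\theta)}\,d\gamma\le2.\tag{12}$$
Put $s=h_b^{1/2}/2\ge T_b^{1/2}$ and $z=s^2/\theta_b=k_b/(16n\theta_b)$. By (F2), $\gamma(c_b>t)\le\exp\{-(s+t)^2/(2\theta_b)\}$. Hence
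$$E\exp\Big(\frac{c_b^2+sc_b}{2\theta_b}\Big)-1\le\int_0^\infty\frac{2t+s}{2\theta_b}e^{-(s^2+st)/(2\theta_b)}dt=e^{-z/2}\Big(1+\frac4z\Big)\le\frac5{z^2}.$$
These bounds sum to at most $1280n^2v/k^3\le\log2$, and independence gives (12).

Since $h_b\ge1/n$, we have $\mathrm{ex}\le nL^2+2L$. Thus (12) gives
$$\gamma\{\mathrm{ex}>1/(4n)\}\le2e^{-1/(40n\theta)}.\tag{13}$$
By (10), the probability of this event given $r=m$ is at most $24(n\theta)^{-1}e^{-1/(40n\theta)}$, which is below $1/2$ for small $\zeta$. A point with $r=m$ and $\mathrm{ex}\le1/(4n)$ lies in $S$. Therefore, by (F4),
$$\gamma(S\mid r=u)\ge1/2\qquad(u\ge m).\tag{14}$$

*Overlap with a typical point.* Put
$$\mathrm{ov}=\sum T_b^{1/2}\rho_b,\qquad U^2=\sum(\rho_b-T_b^{1/2})^2,\qquad V^2=\sum(\rho_b-T_b^{1/2})_+^2.$$
The function $U$ is 1-Lipschitz, and $EU^2\le\sum\mathrm{var}(\rho_b^2)/T_b\le2/k$. Also $V\le U$ and $\mathrm{ov}\ge m-U$. By (F2),
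$$\gamma(V>1/2)\le e^{-1/(32\theta)},\qquad\gamma(\mathrm{ov}<1/4)\le e^{-1/(32\theta)}.\tag{15}$$
Moreover $r-2\,\mathrm{ov}\le V^2$. So a point with $r\ge0.9$ and $\mathrm{ov}<1/4$ lies in the increasing set $B=\{V>1/2\}$.

*Choice of partners.* For each $x\notin S$ we draw a random $w\in S$. We take $a_b^2$ proportional to $\min\{\rho_b(w)^2,h_b\}$ with sum $1-1/(n-1)$, specify the partners' radii, and verify (8). Let $\chi$ be the invariant law with those random radii, integrated over $x\notin S$ against $\ell$. We bound its density relative to $\gamma$ in three cases.

(i) Suppose that $|r(x)-1|\le t_n$ and $\mathrm{ov}(x)\ge1/4$. Draw $w$ from $\gamma$ conditioned on
$$m\le r\le m+30/n,\qquad\mathrm{ex}\le1/(4n),\qquad U\le1/10,$$
and give the partners the radii of $w$. This event lies in $S$. Its probability is at least $1/4$, by (F3), (13) and Chebyshev's inequality.

Here $a_b^2\le\{1-1/(2n)\}\rho_b(w)^2$, so $g_b\ge(2n)^{-1/2}\rho_b(w)$. Also
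$$\sum_b\rho_b(x)\rho_b(w)\ge\mathrm{ov}(x)-r(x)^{1/2}U(w)\ge1/8.$$
The right side of (8) therefore exceeds $0.17n^{-1/2}$, while the left side is at most $t_n+30/n$. This case contributes at most $4n^{-6}$ to $d\chi/d\gamma$.

(ii) Suppose that (i) does not apply and $u=r(x)\le1$. Draw $w$ from $\gamma$ conditioned on $S$ and $r=2-u$, and give the partners the radii of $w$. The left side of (8) is zero.

By (14) and $\ell\le\gamma$, the contribution to $d\chi/d\gamma$ at squared length $2-u$ is at most $2f(u)/f(2-u)$ if $u<1-t_n$. This is $o(n^{-6})$ by (11). If $u\ge1-t_n$, then $x\in B$, and the contribution is at most $2f_B(u)/f(2-u)$. By (10) and (15), this is $O\{\theta^{-1}e^{-1/(64\theta)}\}$, which is $o(n^{-6})$ because $\theta^{-1}\ge n$.

(iii) Suppose that (i) does not apply and $r(x)>1$. Draw $w$ from $\gamma$ conditioned on $A=S\cap\{1\le r\le1+1/n\}$. Give the partners the squared radii $\rho_b(w)^2+c_b(x)^2$. They lie in $S$, and $g_b\ge c_b(x)$. Since $x\notin S$,
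$$\sum_b\{\rho_b(x)-c_b(x)\}^2<1-1/n\le2-r(w)\le1<\sum_b\{\rho_b(x)+c_b(x)\}^2,$$
which implies (8).

By (9), the partners' law has density at most $W(x)/\gamma(A)$ relative to $\gamma$. By (10) and (14), $\gamma(A)\ge e^{-1/(n\theta)}/48$. It remains to integrate $W$ over the points $x$ in this case, which are of two kinds.

If $r(x)>1+t_n$, then $\mathrm{ex}(x)>t_n$, and hence $L(x)\ge n^{-3/4}/4$. By (12), the integral over these points is at most $2\exp\{-n^{-3/4}/(16\theta)\}$. Otherwise $\mathrm{ov}(x)<1/4$. This event is decreasing and $W$ is increasing, so (F4), (12) and (15) bound the integral by $2e^{-1/(32\theta)}$. After division by $\gamma(A)$, both bounds are $o(n^{-6})$.

*Completion.* We have shown that $\chi\le5n^{-6}\gamma|_S$. Apply a uniformly random block orthogonal transformation and a uniformly random permutation to the simplices of Lemma 2(b), and integrate against $n\ell|_{S^c}$. The resulting measure has every marginal equal to $\ell|_{S^c}+(n-1)\chi$. The remainder,
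$$\ell|_S+n^{-4}\gamma|_S-(n-1)\chi,$$
is a nonnegative invariant measure on $S$. It is supplied by randomly transformed simplices from Lemma 2(a). $\square$

### 3.4. *Proof of Proposition 1*

Let $\gamma_j'=\gamma_j-n^{-4}\gamma_j|_S$ have mass $s_j$, and put
$$\Pi=\sum_jp_js_j(\gamma_j'/s_j)^{\otimes n}.$$
Every marginal of $\Pi$ is $\gamma-n^{-4}\gamma|_S$. Let $\ell$ be the common marginal of $\Pi|_{\mathcal G^c}$. It is invariant and at most $\gamma$. Since $s_j^{-n}\le2$, Lemma 1 bounds its mass by $2n^{-7}\le n^{-6}$.

The map of Lemma 1 is equivariant and preserves radii, so it preserves the marginals of $\Pi|_{\mathcal G}$. The image is a measure on unit simplices with marginals $\gamma-n^{-4}\gamma|_S-\ell$. Adding the measure of Lemma 3 gives marginals exactly $\gamma$.

If the mixture has one component, $(\gamma_1')^{\otimes n}|_{\mathcal G}$ is dominated by both $\gamma^{\otimes n}$ and $\Pi|_{\mathcal G}$, and has mass at least $1-2n^{-3}$. On this part pair $X$ with its image $Y$, and couple the remainders arbitrarily. The first part contributes $O(1/n)$ to $E\|x_i-y_i\|^2$, by Lemma 1 and exchangeability. The second contributes $O(n^{-3/2})$, by the Cauchy–Schwarz inequality. $\square$

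## 4. GENERAL COVARIANCE MATRICES

We now lower the eigenvalues slightly to create blocks, and restore the missing covariance by translating the whole simplex. Rescale so that $\tau=1$. Given $\eta$ and $p$, take $J=\lceil16K/\delta\rceil$ and $\omega=1/(4J)$ in Proposition 1, and decrease $\zeta$ so that $k\zeta\le\delta/2$.

**LEMMA 4.** *If $n$ is large enough, $\mathrm{tr}(\Sigma^2)\le4/n^2$ and $\lambda_1\le\zeta/n$, then $\Sigma=\Sigma_0+\Sigma_*$, where the summands are nonnegative definite and commute, and $\mathcal N_d(0,\Sigma_0)$ satisfies (A) and (B) on its support.*

*Proof.* The eigenvalues exceeding $8/n^2$ sum to at most $1/2$. Divide $(0,8/n^2]$ into $J$ equal intervals. The eigenvalues in one of them sum to at least $2\omega$. Arrange these in decreasing order, form consecutive complete groups of size $Kn$, and lower each group to its smallest member. By telescoping, the loss of trace is at most $8K/(Jn)\le\delta/(2n)$.

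Each group, and the incomplete remainder, has trace at most $8K/n$. For large $n$ we can therefore select groups whose lowered traces total between $\omega$ and $\omega+8K/n\le\eta/16$. These form $\mathcal R$.

Arrange all unselected eigenvalues, at their original values, in decreasing order. Form consecutive groups of size $k$, lower each to its smallest member, and lower an incomplete last group to zero. This loses at most $k\lambda_1\le\delta/(2n)$. The lowered eigenvalues define $\Sigma_0$. $\square$

Enlarge $n_0$ so that Lemma 4 applies for $n\ge n_0$. Suppose that (C) also holds, and let $y_i^0$ be the vertices given by Proposition 1. If $a\sim\mathcal N_d(0,\Sigma_*)$ is independent of them, then $y_i=y_i^0+a$ is an exact sample.

In the one-component case, let $x_i^0$ be the coupled independent sample. Put $x_i=x_i^0+a_i$, where the $a_i$ are further independent copies of $a$. Since $\mathrm{tr}(\Sigma_*)\le\delta/n$,
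$$E\|x_i-y_i\|^2\le(C+2\delta)/n.\tag{16}$$

*Completion of the proof of Theorem 1.* Take $\eta=p=1$ and $n=\lfloor\zeta D^{1/2}\rfloor$, and suppose that $n\ge n_0$. Since $\mathrm{tr}(\Sigma^2)=1/D$ and $\lambda_1\le D^{-1/2}$, Lemma 4 applies. Condition (C) holds with one component, because $n(2v)^{1/2}\le2^{1/2}\zeta\le1$. We obtain an exact sample satisfying (16), and may pass to subsamples. The theorem follows with $c=\zeta/n_0$, there being nothing to prove when $cD^{1/2}<1$. $\square$

For the other two theorems, assume (1) and let $n\le2D^{1/2}$ be of exact order $D^{1/2}$. Then $n\lambda_1\to0$, so Lemma 4 applies eventually, and
$$0\le\mathrm{tr}(\Sigma^2)-v\le2\lambda_1\mathrm{tr}(\Sigma_*)=o(\sigma^2).\tag{17}$$
In particular, under $\gamma=\mathcal N_d(0,\Sigma_0)$, the variable $Z=(r-m)/\sigma$ is asymptotically standard normal and has bounded fourth moment.

*Completion of the proof of Theorem 2.* Fix $\alpha'>\alpha$ and a finite mixture $\mathcal N(0,1)=\sum p_j\nu_j$ with $p_j>0$ and $\Psi(\nu_j)<\alpha'$. Let $g_j$ be the density of $p_j\nu_j$ relative to $\mathcal N(0,1)$, so that $\sum g_j=1$. Convolving the $g_j$ with a narrow kernel changes the weights and moments arbitrarily little, so we may take them to be continuous.

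Fix $0<\eta<1$, and put $p=\frac12\min p_j$ and $n=\lfloor(1-\eta)(2D)^{1/2}/\alpha'\rfloor$. Then $n^2\le\pi D\le4D$. Let $\gamma_j$ be the probability measure proportional to $g_j(Z)\gamma$. Its weight tends to $p_j$, and under it the first two moments of $Z$ tend to those of $\nu_j$. The quantity in (C) is therefore
$$n\sigma\{\Psi(\nu_j)+o(1)\}\le2(1-\eta)+o(1).$$
Hence $N(\Sigma)\ge n$ eventually. Let $\eta\downarrow0$ and $\alpha'\downarrow\alpha$. $\square$

*Completion of the proof of Theorem 3.* By passing to subsamples, it suffices to treat $n=\lfloor(1-\eta)(2D)^{1/2}\rfloor$ with $0<\eta<1$ fixed. Condition (C) holds with one component, since $n(2v)^{1/2}\le2(1-\eta)$. Thus (16) gives the first part of (2).

Each of $\|x_i\|^2-\|x_i^0\|^2$ and $\|y_i\|^2-\|y_i^0\|^2$ has mean $\mathrm{tr}(\Sigma_*)$ and variance $2\{\mathrm{tr}(\Sigma^2)-v\}$, which is $o(\sigma^2)$ by (17). The difference $\|x_i^0\|^2-\|y_i^0\|^2$ has fourth moment $O(\sigma^4)$ and vanishes with probability at least $1-2n^{-3}$. This proves the second part of (2). $\square$

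## 5. DISCUSSION

### 5.1. *Spherical and spiked populations*

When $\Sigma=I_d$, the space contains a regular simplex with $d+1$ vertices. The Gram matrix of an independent sample, divided by $d$, tends to the identity in operator norm whenever $n=o(d)$. Nevertheless, exact samples stop at about $\kappa d^{1/2}$ vertices. The reason is (3): the vertices of a large rigid simplex cannot have squared lengths with both the Gaussian mean and the Gaussian spread.

For $\Sigma=\mathrm{diag}(d^a,1,\dots,1)$ with $0<a<1$, Theorem 1 shows that $N(\Sigma)$ is of order $\min(d^{1/2},d^{1-a})$. In the extremely spiked case $a>1$ studied by Ahn et al. (2007), the bound $2\tau/E|\xi_1|$ tends to $2/E|\chi_1^2-1|<3$. Even an exact triangle is then impossible for large $d$.

### 5.2. *Limitations*

Inequality (3) does not use normality, but existence does not follow from sphericity and moment conditions alone. Suppose that the standardized principal components are independent, with a density supported in $[-1.4,1.4]$ and positive near zero. The approximate representation holds as $D\to\infty$. However, $\|x\|^2\le1.96\tau$, so an observation close enough to the origin has no partner at squared distance $2\tau$.

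We have not found a closed form for $\kappa$. When (1) fails, our results give the order of $N(\Sigma)$ but not its limiting constant.
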